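# The Exact Price of Intractable Circuit Operations: From Incompatible Products to Information-Theoretic Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Products, powers and divergences of probabilistic circuits (PCs) are tractable under compatibility or determinism assumptions, and #P-hard in general. We ask how large the result of an operation must be when these assumptions fail, and determine the exact exponent for every continuous pointwise operation. Applied to polynomial-size PCs over $n$ binary variables, a polynomial of degree $d\ge1$ with nonnegative coefficients has worst-case PC size $2^{(1-2^{1-d})n}$, up to a factor $2^{\varepsilon n}$. Every other nonconstant operation has exponent $1$. In particular, an incompatible product costs the square root of a full table. The lower bounds are unconditional and hold for approximation in total variation. They follow from a lifting theorem under which the best achievable error is a step function of the size budget, with jumps at $2^{n/2},2^{3n/4},2^{7n/8},\dots$ We also show that negative parameters strictly lower the exponent for every $d\ge3$, and that the Kullback–Leibler divergence of incompatible deterministic PCs can be computed in time $2^{n/2+o(n)}$.

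## 1 Introduction

Inference with probabilistic models often combines several of them: one multiplies experts, conditions on a constraint, or compares two distributions. Vergari et al. (2021) organized these tasks for circuits into an atlas of simple operations. For each operation they give structural conditions under which it is tractable, and a hardness result when a condition is dropped.

Nearly all the hard entries of that atlas carry the same label, #P-hard. This leaves a quantitative question: *how much of the saving over a table with $2^n$ entries survives an intractable operation?* Take two deterministic PCs with unrelated structures. Their Kullback–Leibler divergence (KLD) requires a product of incompatible circuits. Hardness does not say whether this is as expensive as enumeration, or whether it is cheaper than a logarithm of a non-deterministic circuit.

We show that the hard entries have different prices, and that for PCs the possible exponents are exactly
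$$0,\ \tfrac12,\ \tfrac34,\ \tfrac78,\ \dots,\ 1.$$
Exponential lower bounds for products were known (Sec. 5). To our knowledge, the constant in the exponent had not been determined, even for two ordered binary decision diagrams (OBDDs).

Our contributions are as follows. (1) We find the exponent of every continuous pointwise operation on PCs (Tab. 1), by giving a product algorithm that needs no compatibility and proving it optimal. (2) We determine the whole trade-off between size and accuracy on the hard instances. (3) We show that circuits with negative parameters beat the optimal PC exponent for products of three or more factors. (4) We derive exact algorithms for information-theoretic queries on incompatible circuits (Tab. 2).

## 2 Circuit Representations

All variables $\mathbf X=\{X_1,\dots,X_n\}$ are binary, and $\log$ is in base 2. We write $x_A$ for the restriction of an assignment to $A\subseteq\mathbf X$. The *mass* $\|q\|$ of a nonnegative function is the sum of its values. The distance $d_{\rm TV}$ between nonzero nonnegative functions is the total variation distance between their normalizations.

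**Definition 2.1 (Circuit).** A circuit is an acyclic graph with one output. An *input unit* computes a real function of one variable, a *sum unit* computes a real linear combination of its inputs, and a *product unit* multiplies two inputs. The *scope* $\phi(u)$ is the set of variables below unit $u$. The size $|p|$ is the number of edges. A *PC* is a circuit whose weights and input functions are nonnegative.

### 2.1 Structural Properties

Every circuit in this paper is *smooth* (the inputs of a sum have equal scopes) and *decomposable* (the inputs of a product have disjoint scopes). It can therefore be summed over all assignments in linear time. Enforcing smoothness costs a factor polynomial in $n$ and changes no exponent.

A circuit is *deterministic* if the inputs of each sum have disjoint supports. It is *structured* if all its products split their scopes according to one binary tree on $\mathbf X$. Circuits following the same tree are compatible; we never assume this of the inputs to our algorithms. Mixtures of fully factorized functions are *omni-compatible*.

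A *parse tree* is obtained from the output by keeping one input of each visited sum and both inputs of each visited product. Its value is the product of its weights and input functions, and the circuit is the sum of its parse trees. A unit occurs at most once in a parse tree. In a deterministic circuit, at most one parse tree is nonzero at any assignment.

### 2.2 The Exponent of an Operation

Let $\mathrm{pc}(q)$ be the least size of a PC computing $q$.

**Definition 2.2 (Exponent).** For $f:(0,\infty)^k\to[0,\infty)$, set
$$\mathrm{ex}(f)=\sup_{C\ge2}\ \limsup_{n\to\infty}\ \frac1n\log\max_{p_1,\dots,p_k}\mathrm{pc}\big(f(p_1,\dots,p_k)\big),$$
where the $p_j$ range over everywhere positive PCs on $n$ variables of size at most $n^C$.

Tabulation gives $\mathrm{ex}(f)\le1$. With $\omega$ the matrix multiplication exponent, we write
$$\gamma_d=1-2^{1-d},\qquad \sigma_d=1-\frac{3+(3-\omega)(2^d-2)}{3^d}.$$

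## 3 From Sharp Exponents of Circuit Transformations…

**Theorem 3.1.** *Let $f:(0,\infty)^k\to[0,\infty)$ be continuous and nonconstant. If $f$ is a polynomial of total degree $d$ with nonnegative coefficients, then $\mathrm{ex}(f)=1-2^{1-d}$. Otherwise $\mathrm{ex}(f)=1$.*

Tab. 1 lists the main cases and some refinements. This section explains the ideas, and the Appendix contains all proofs.

**Table 1: Exponents of simple operations.** The third column is exact for PC outputs. The fourth is an upper bound for outputs with real parameters (Thm. B.5).

| Operation | Inputs | PC exponent | Real parameters |
|---|---|---|---|
| Sum $p+q$ | any | $0$ | $0$ |
| Product $pq$ | any, or structured and deterministic | $1/2$ | $2\omega/9$ |
| Product $p_1\cdots p_d$ | any, or structured and deterministic | $1-2^{1-d}$ | $\sigma_d$ |
| Natural power $p^d$ | any | $1-2^{1-d}$ | $\sigma_d$ |
| Quotient $p/q$ | $q$ deterministic | $1/2$ | $2\omega/9$ |
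| Squared difference $(p-q)^2$ | any | $1$ | $2\omega/9$ |
| $p/q$, $\log(1+p)$, $\exp p$, $p^\alpha$ with $\alpha\notin\{0,1,2,\dots\}$ | any | $1$ | $1$ |

### 3.1 Product of Circuits

A polynomial-size circuit is a sum of $2^{o(n)}$ terms, each a product of factors on small disjoint blocks of variables. In a term of $p_1\cdots p_d$, every variable therefore occurs in exactly $d$ factors. We multiply the factors in random order and remember only the variables shared between processed and unprocessed factors. After a fraction $t$ of the factors, about $(1-t^d-(1-t)^d)n$ variables are shared. The maximum, at $t=1/2$, is $\gamma_dn$ (Thm. B.3).

No PC does better, although a PC need not respect the blocks and may use a different decomposition in each parse tree. Our hard instances are functions $g_1,\dots,g_R$, each a modular sum of random tables on the blocks of its own random partition. In a product of functions on disjoint scopes, $g_i$ is nearly uniform as soon as two of the functions both carry entropy on one block of the $i$-th partition. To control $d$ of the $g_i$, the product must give each block of $d$ partitions to a single side, and a variable can vary only if its $d$ blocks go to the same side. We cut a PC where each side holds at most about half of the blocks. Each piece that controls $d$ of the $g_i$ then covers at most about $2^{2^{1-d}n}$ assignments, so about $2^{\gamma_dn}$ pieces are needed (Thm. B.1).

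For products, the bound survives any fixed total variation error below 1. It also holds for conjunctions of OBDDs represented in decomposable negation normal form, or DNNF (Cor. B.2).

### 3.2 Beyond Products

The same argument describes everything a PC of a given size can express about $g=(g_1,\dots,g_R)$.

**Definition 3.2 (Conical juntas).** Let $\mathcal J_d$ be the cone of functions on $\mathbb Z_m^R$ generated by indicators of conjunctions of at most $d$ conditions $z_i=a$. For nonzero $F\ge0$, let $\delta_d(F)$ be the least $d_{\rm TV}(F,F')$ over nonzero $F'\in\mathcal J_d$.

The cone is finitely generated, so $\delta_d(F)=0$ exactly when $F\in\mathcal J_d$. When $\gamma_d<\beta<\gamma_{d+1}$, the best approximation of $F\circ g$ by a PC of size $2^{\beta n}$ has error essentially $\delta_d(F)$ (Cor. B.4). For example, on these instances a budget of $2^{0.74n}$ is no better than one of $2^{0.51n}$.

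Thm. 3.1 follows by applying $f$ to mixtures of the $g_i$. If the result always has exponent below $\gamma_{d+1}$, the restrictions of $f$ to finer and finer grids lie in $\mathcal J_d$. This forces $f$ to be a polynomial of degree at most $d$ with nonnegative coefficients.

### 3.3 Negative Parameters

With real weights, we can split the factors into three groups and join them by fast matrix multiplication. This gives the exponent $\sigma_d$ (Thm. B.5). The bound $\omega\le9/4$ over $\mathbb C$ (OpenAI, 2026) also holds over $\mathbb Q$, because $\omega$ depends only on the characteristic (Bürgisser et al., 1997, Ch. 15). Hence
$$\sigma_d\le1-\tfrac34\cdot\frac{2^d+2}{3^d}.$$
This is below $\gamma_d$ for all $d\ge3$: we have $13/18<3/4$ for $d=3$, and $(4/3)^{d-1}>2$ for $d\ge4$. Subtraction thus saves an exponential factor when cubing a PC. For $d=2$ we get $\sigma_2=2\omega/9\le1/2$, so any improvement on $9/4$ would give the same conclusion for squaring.

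## 4 …to Faster Compositional Queries

Substituting our product into the pipelines of Vergari et al. (2021) gives exact algorithms for queries whose only missing condition is compatibility.

**Table 2: Information-theoretic queries on PCs of size $2^{o(n)}$, without compatibility.** Costs count arithmetic operations. A logarithm or real power of a scalar counts as one operation.

| Query | Conditions | Cost |
|---|---|---|
| Cross entropy $-\sum p\log q$ | $q$ deterministic | $2^{n/2+o(n)}$ |
| KLD, Rényi and Itakura–Saito divergences | $p,q$ deterministic | $2^{n/2+o(n)}$ |
| Cauchy–Schwarz divergence, squared loss | none | $2^{n/2+o(n)}$ |
| Rényi entropy of fixed integer order $d\ge2$ | none | $2^{(\sigma_d+\varepsilon)n}$ for any $\varepsilon>0$ |

**Theorem 4.1.** *Each query in Tab. 2 can be evaluated exactly at the stated cost. Sums involving logarithms or real powers are restricted to the common support.*

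**Shannon entropy.** Determinism is more expensive to lose than compatibility. Under the strong exponential time hypothesis (SETH), evaluating the entropy or the KLD to high precision takes time $2^{(1-o(1))n}$ even for omni-compatible PCs (Prop. C.1).

**Expectation queries.** The expectation of any polynomial-size circuit under any polynomial-size PC costs $2^{n/2+o(n)}$. Satisfiability of a conjunction of $d$ polynomial-size DNNFs costs $2^{(\sigma_d+\varepsilon)n}$, since it asks whether a product of PCs has positive mass. If the DNNFs are deterministic, that mass is the model count.

## 5 Discussion and conclusions

We have assigned an exact exponent to every continuous pointwise operation on PCs. Earlier work on these operations mostly seeks conditions for polynomial time (Shen et al., 2016; Vergari et al., 2021; Wang et al., 2024; Zhang et al., 2025).

The closest lower bounds concern logical circuits. Capelli (2016) showed that conjoining four DNNFs can cause an exponential blow-up. *A Tractable Circuit Zoo* (2027, Thm. 7) gives a bound of $2^{\Omega(\sqrt n)}$ for two OBDDs on $n$ variables. Bounds of the form $2^{\Omega(n)}$ are known for expander formulas (Bova et al., 2014), and de Colnet and Mengel (2020) treat approximate compilation. Raz and Yehudayoff (2011) connect monotone lower bounds with discrepancy and extractors. Nearly maximal bounds for individual monotone polynomials are due to Gashkov and Sergeev (2012). Tight width-based bounds are known when the entries of the factors are indeterminates (Komarath et al., 2022; Fan et al., 2024), whereas a PC may split a factor and exploit its values.

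On the algorithmic side, Nagao et al. (2017) decide satisfiability of polynomial-size syntactic read-$d$ branching programs with exponent $1-4^{-d-1}$. That model includes conjunctions of $d$ OBDDs. For those we obtain the smaller exponent $\sigma_d$, although our algorithm uses exponential space.

Several ingredients are borrowed. Block expansions go back to Valiant (1980) and Borodin et al. (1993). Our sweep is tensor network contraction (Markov and Shi, 2008). For networks on graphs, the constant $1/2$ already appears in the treewidth of line graphs of complete graphs (Harvey and Wood, 2015), which Brand et al. (2026) combine with tensor rank bounds. The three-way split follows Williams (2005). Lifting to conical juntas and the greedy extraction of dense pieces come from communication and extension complexity (Göös et al., 2016; Kothari et al., 2017). Random tables as two-source extractors are due to Chor and Goldreich (1988). Our main new step is a decomposition of arbitrary PCs that loses nothing in the exponent and turns junta degree $d$ into the threshold $\gamma_d$.

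Some questions remain. Our hard instances are random, and the degree of their polynomial size depends on $\varepsilon$; explicit instances would be welcome. Our unconditional lower bounds concern nonnegative parameters only, and we do not know whether $\sigma_d$ is optimal for real parameters.

## A Useful Sub-Routines

### A.1 Expanding a circuit into blocks

**Lemma A.1 (Block expansion).** *Let $|p|\le s$ and $3\le b\le n$. Then $p$ is a sum of at most $(s+1)^{3n/b}$ terms. Each term is a product of functions on the blocks of a partition of $\mathbf X$ into at most $3n/b$ blocks of size at most $b$. Circuits for these functions can be listed in time $\mathrm{poly}(s)(s+1)^{3n/b}$.*

*If $p$ is a PC, the functions are nonnegative. If $p$ is deterministic, the terms have disjoint supports. If $p$ is structured, all terms use the same partition.*

*Proof.* Consider a circuit with at most $s+1$ units and scope of size $n'>b$. Call a unit large if its scope exceeds $2n'/3$. The large units of a parse tree form a path from the output. This path ends at a large product $h$ with no large input. Let $u$ be the input of $h$ with larger scope, breaking ties by the least variable index, and let $u'$ be the other input. Then $n'/3<|\phi(u)|\le2n'/3$.

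Form a circuit $q_h$ as follows. At every sum above $h$, keep only the inputs that equal $h$ or lie above it. Then replace $h$ by $u'$ and discard unused units. Subcircuits branching off a path to $h$ at a product have scope disjoint from $\phi(h)$, so they are unaffected. Thus $q_h$ is a circuit on the complement of $\phi(u)$, with at most $s+1$ units, and the parse trees through $h$ sum to $p_uq_h$.

Sum over $h$ and recurse on both factors until scopes have size at most $b$. All resulting blocks have size at least $b/3$. By induction, a scope of size $n'\ge b/3$ gives at most $(s+1)^{3n'/b-1}$ terms.

The construction preserves nonnegativity. Different terms collect disjoint sets of parse trees, which gives the claim about determinism. In a structured circuit, each split depends only on the underlying tree, and both factors follow the induced trees. ∎

### A.2 Ordering and multiplying factors

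A *$(d,b)$-system* is a family $\mathcal C$ of factors $f_c$, each on at most $b$ variables, such that every variable belongs to exactly $d$ factors. For $S\subseteq\mathcal C$, let $\mathrm{int}\,S$ be the set of variables with all their factors in $S$. Let $\partial S$ be the set of variables with some but not all of their factors in $S$.

**Lemma A.2 (Random order).** *Give each factor an independent uniform time $\tau_c\in[0,1]$, and let $S_t=\{c:\tau_c\le t\}$. Then*
$$\mathbb E\sup_t\Big|\,|\partial S_t|-\big(1-t^d-(1-t)^d\big)n\Big|\le3\sqrt{dbn}.$$

*Proof.* A variable shares a factor with at most $d(b-1)$ others. So the variables split into at most $db$ classes, within each of which no two share a factor. In a class of size $r$, the $d$-tuples of times are independent.

The class contributes to $|\partial S_t|$ the number of its tuples with minimum at most $t$, minus the number with maximum at most $t$. These counts have means $r(1-(1-t)^d)$ and $rt^d$. By the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990), the largest deviation of either count exceeds $y$ with probability at most $2e^{-2y^2/r}$. Its expectation is therefore at most $\sqrt{\pi r/2}$. Sum over both counts and all classes, and apply Cauchy–Schwarz. ∎

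**Lemma A.3 (Sweep).** *Let $S_j=\{c_1,\dots,c_j\}$ satisfy $|\partial S_j|\le w$ for $j\le J$. For an assignment $y$ to $\partial S_j$, define*
$$G_{j,y}(x_{\mathrm{int}S_j})=\prod_{c\in S_j}f_c(x_{\mathrm{int}S_j},y).$$
*All these functions can be computed together with $O(Jb2^{w+b})$ edges. The circuit is deterministic, and structured by a tree that depends only on the scopes and order of the factors. It is a PC if the factors are nonnegative.*

*Proof.* Let $N_j=\mathrm{int}S_j\setminus\mathrm{int}S_{j-1}$, a subset of the scope of $c_j$. Both that scope and $\partial S_{j-1}$ lie in $\partial S_j\cup N_j$. Starting from $G_0=1$, we have
$$G_{j,y}=\sum_{z\in\{0,1\}^{N_j}}f_{c_j}(y,z)\;\mathbf 1[x_{N_j}=z]\;G_{j-1,(y,z)_{\partial S_{j-1}}}.$$
The indicators make the sum deterministic; we build them in a fixed variable order. Functions with empty scope are constants and are absorbed into weights. ∎

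### A.3 A random gadget

Fix $R\ge1$, $m\ge2$ and $0<\eta<1$, and let $M=\lceil\eta n/(6R\log n)\rceil$. For each *colour* $i\in[R]$, put every variable into one of $M$ labelled *blocks*, uniformly and independently. For each block $B$, choose an independent uniformly random table $h_B:\{0,1\}^B\to\mathbb Z_m$. Set
$$g_i(x)=\sum_{B\text{ of colour }i}h_B(x_B),\qquad \chi_\xi(x)=\zeta^{\,\xi\cdot g(x)}\quad(\xi\in\mathbb Z_m^R),$$
where $\zeta$ is a primitive $m$-th root of unity.

A block $B$ is *spread* for a distribution on $\{0,1\}^A$ if every value of $x_{B\cap A}$ has probability at most $n^{-5}$.

**Lemma A.4 (Gadget).** *There is $C=C(R,m,\eta)$ such that the following hold with probability $1-o(1)$.*

- **(G1)** *For every $i$ and $\varphi:\mathbb Z_m\to[0,\infty)$, the function $\varphi(g_i)$ has an OBDD with real terminals, and a structured deterministic PC, of size at most $n^C$.*
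- **(G2)** *For every set $D$ of $d\ge1$ colours and every set $I$ of blocks, at most $(\lambda^d+\eta)n$ variables have all their blocks in $I$. Here $\lambda$ is the fraction of the $dM$ blocks with colours in $D$ that belong to $I$.*
- **(G3)** *Every $z\in\mathbb Z_m^R$ has $(1+o(1))m^{-R}2^n$ preimages under $g$.*
- **(G4)** *For every $A\subseteq\mathbf X$ and all distributions $\mu,\mu'$ on assignments to $A$ and $\mathbf X\setminus A$, if some block of colour $i$ is spread for both and $\xi_i\ne0$, then $|\mathbb E_{\mu\times\mu'}\chi_\xi|\le2n^{-1/4}$.*

*Proof.* (G1) A block has expected size at most $6R\eta^{-1}\log n$. By Chernoff's bound it exceeds $36R\eta^{-1}\log n$ with probability at most $n^{-36}$. So with high probability no block does. Read the blocks of colour $i$ in turn, remembering the partial sum and the bits of the current block. This is an OBDD of polynomial width. Each decision node becomes a deterministic sum of two products with literals.

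(G2) If $I$ contains a fraction $\lambda_i$ of the blocks of colour $i$, a variable qualifies with probability at most $\prod_{i\in D}\lambda_i\le\lambda^d$. Variables are independent, so Hoeffding's inequality bounds the failure probability by $e^{-2\eta^2n}$. There are at most $2^{R+RM}=2^{o(n)}$ pairs $(D,I)$.

(G3) Let $\xi_i\ne0$. Distinct $x,x'$ differ on some block of colour $i$, so $\chi_\xi(x)\overline{\chi_\xi(x')}$ has mean zero over the tables. Hence $2^{-n}\sum_x\chi_\xi(x)$ has second moment $2^{-n}$. Apply Markov's inequality to each nonzero $\xi$, and then Fourier inversion.

(G4) Let $N=n^2$. A *grid* for $(A,B)$ consists of $N$ assignments to $A$ with distinct restrictions to $B\cap A$, and $N$ assignments to $\mathbf X\setminus A$ with distinct restrictions to $B\setminus A$. Its $N^2$ combined assignments read distinct entries of $h_B$.

Suppose $B$ has colour $i$ and $\xi_i\ne0$. Given the other tables, the values of $\chi_\xi$ on the grid are independent, with mean zero and modulus one. By Hoeffding's inequality for the real and imaginary parts, their average exceeds $n^{-1/4}$ in modulus with probability at most $4\exp(-n^{7/2}/4)$. There are $2^{O(n^3)}$ choices of $A$, $B$, $\xi$ and a grid. So with high probability all these averages are at most $n^{-1/4}$ in modulus.

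Fix such tables, and draw $N$ independent samples from each of $\mu$ and $\mu'$. They fail to form a grid for the spread block with probability at most $N^2n^{-5}=1/n$. The average of $\chi_\xi$ over their $N^2$ combinations has expectation $\mathbb E_{\mu\times\mu'}\chi_\xi$. Its modulus is thus at most $n^{-1/4}+1/n$. ∎

### A.4 Regular pieces

Fix a gadget. A nonzero function $f\ge0$ on $\{0,1\}^A$ is *regular* if, under $f/\|f\|$, every block $B$ is either spread or has $x_{B\cap A}$ constant. Let $I(f)$ be its set of spread blocks, and $v(f)$ the number of variables that are not constant on its support. Each such variable has all its blocks in $I(f)$, and $|\mathrm{supp}f|\le2^{v(f)}$.

**Lemma A.5 (Regularization).** *Let $L=2n\cdot n^{5RM}$, so that $L\le2^{\eta n}$ for large $n$. Every $f\ge0$ is a sum of at most $L$ regular pieces and a remainder of mass at most $e^{-2n}\|f\|$. All of these are restrictions of $f$ to disjoint sets.*

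*Proof.* Suppose $f\neq0$. While some block is neither constant nor spread, restrict to a value of that block with probability above $n^{-5}$. A constant block stays constant, so this stops within $RM$ steps. The result is regular and has mass at least $n^{-5RM}\|f\|$. Remove it and repeat. After $L$ rounds, the remaining fraction of the mass is at most $(1-n^{-5RM})^L\le e^{-2n}$. ∎

## B Circuit Operations

### B.1 Product of Circuits

**Theorem B.1 (Lifting).** *Fix $R\ge2$, $m\ge2$ and $0<\varepsilon<1$. Let $n$ be large, and let $g$ satisfy (G1)–(G4) with $\eta=\varepsilon/10$. For every $2\le d\le R$, every nonzero $F:\mathbb Z_m^R\to[0,\infty)$ and every nonzero PC $q$ with $|q|\le2^{(\gamma_d-\varepsilon)n}$,*
$$d_{\rm TV}(q,F\circ g)\ge\delta_{d-1}(F)-\varepsilon.$$

*Proof.* Insert a unary sum on every edge entering a product. Add one above the output, with its weight chosen so that $\|q\|=1$. The new circuit has at most $2|q|+1$ edges. Put $\theta=2^{-d}+\eta$, and call a regular function *light* if $v(f)\le\theta n$. All $o(1)$ terms below are uniform in $q$ and $F$.

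*Step 1: cutting the circuit.* Visit the units in topological order, and replace each unit $u$ by a function $\ell_u$ on the same scope. Let $\tilde q_u$ be the function computed at $u$ after its inputs have been replaced. We choose $0\le\ell_u\le\tilde q_u$ as follows.

- At an input unit, $\ell_u=\tilde q_u$.
- At a sum, regularize $\tilde q_u$ and let $\ell_u$ be the sum of its light pieces.
- At a product, both inputs are sums. So $\tilde q_u$ is a sum of at most $L^2$ products $f_1f_2$ of light pieces. Let $\ell_u$ be the sum of those with $v(f_1)+v(f_2)\le\theta n$.

In all cases
$$|\mathrm{supp}\,\ell_u|\le L^22^{\theta n}.\tag{1}$$

Just before $u$ is replaced, the parse trees through $u$ sum to $\tilde q_uo_u$, where $o_u\ge0$ is a function of $\mathbf X\setminus\phi(u)$. Replacements only decrease the output, so $\tilde q_uo_u\le q$. Telescoping gives
$$q=\ell_{\rm out}+\sum_u(\tilde q_u-\ell_u)\,o_u.\tag{2}$$

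Regularize every $o_u$ and expand (2). For each $u$, the terms involving a remainder have mass at most $2e^{-2n}\|\tilde q_u\|\|o_u\|\le2e^{-2n}$. There are $O(2^n)$ units, so these terms sum to a function $q_{\rm err}$ of mass $o(1)$.

Apart from $\ell_{\rm out}$, each remaining term is a product $f_1f_2f_3$ of regular functions whose scopes partition $\mathbf X$. Here $f_3$ is a piece of $o_u$, and
$$v(f_1)+v(f_2)>\theta n.\tag{3}$$
If $u$ is a product, $f_1$ and $f_2$ are light. If $u$ is a sum, $f_1$ is a piece of $\tilde q_u$, and we take $f_2=1$ on the empty scope.

Call a colour *hidden* in a term if one of its blocks is spread for two of the three factors. The term is *good* if at most $d-1$ colours are not hidden, and *bad* otherwise. Let $q_{\rm good}$ be the sum of the good terms. Let $E$ be the union of the supports of the bad terms and of $\ell_{\rm out}$.

*Step 2: $E$ is small.* In a bad term, choose a set $D$ of $d$ colours that are not hidden. Let $\lambda_j$ be the fraction of the blocks with colours in $D$ that lie in $I(f_j)$. These three sets of blocks are disjoint, so $\lambda_1+\lambda_2+\lambda_3\le1$.

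Apply (G2) to $I(f_1)\cup I(f_2)$. With (3), it gives $\lambda_1+\lambda_2>1/2$. Hence $\lambda_3<1/2$, and (G2) shows that $f_3$ is light.

Suppose $u$ is a sum with $r$ inputs. By (1), $|\mathrm{supp}\,\tilde q_u|\le rL^22^{\theta n}$. The light pieces of $o_u$ cover at most $L2^{\theta n}$ assignments. So the bad terms at $u$ together cover at most $rL^32^{2\theta n}$ assignments.

Suppose $u$ is a product. All three factors are light, and combining this with (G2) gives
$$v(f_j)/n\le\min(\lambda_j,\tfrac12)^d+\eta\le2^{1-d}\lambda_j+\eta.$$
So each of the at most $L^3$ bad terms at $u$ covers at most $2^{(2^{1-d}+3\eta)n}$ assignments.

Summing over units, and using (1) for $\ell_{\rm out}$,
$$|E|\le(2|q|+2)\,L^3\,2^{(2^{1-d}+3\eta)n}\le4\cdot2^{(1-\varepsilon+6\eta)n}=o(2^n).\tag{4}$$

*Step 3: good terms are nearly juntas.* Normalize a good term to a distribution $\mu$, and let $T$ be its set of colours that are not hidden. Suppose $\xi_i\ne0$ for some $i\notin T$. A block of colour $i$ is spread for two factors, and stays spread if the third factor is merged with one of them. So (G4) gives $|\mathbb E_\mu\chi_\xi|\le2n^{-1/4}$.

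Write $g_*\mu$ for the image of $\mu$ under $g$. Compare it with the distribution that has the same marginal on $T$ and independent uniform coordinates outside $T$. The latter lies in $\mathcal J_{d-1}$. All Fourier coefficients of the two differ by at most $2n^{-1/4}$, so their $\ell_1$ distance is at most $2m^Rn^{-1/4}$.

The good terms have total mass at most 1. Hence $g_*q_{\rm good}$ is within $\ell_1$ distance $o(1)$ of some $\nu_0\in\mathcal J_{d-1}$ of mass at most 1. Adding a nonnegative constant gives a distribution $\nu\ge\nu_0$ in $\mathcal J_{d-1}$.

*Step 4: conclusion.* Let $\pi$ and $\Pi$ be the normalizations of $F\circ g$ and $F$. By (G3), $\pi\le2m^R2^{-n}$ pointwise, and $g_*\pi$ is within $o(1)$ of $\Pi$. By (4), $\pi(E)=o(1)$. Therefore
$$\begin{aligned}
1-d_{\rm TV}(q,\pi)=\sum_x\min(q,\pi)&\le\sum_x\min(q_{\rm good},\pi)+\pi(E)+\|q_{\rm err}\|\\
&\le\sum_z\min(g_*q_{\rm good},g_*\pi)+o(1)\\
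&\le\sum_z\min(\nu,\Pi)+o(1)\ \le\ 1-\delta_{d-1}(F)+o(1).\qquad∎
\end{aligned}$$

**Corollary B.2 (Hardness of products).** *Fix $d\ge2$ and $0<\varepsilon<1$. For all large $n$ there are positive, structured, deterministic PCs $p_1,\dots,p_d$ of size $n^{O(1)}$ whose product is at distance at least $1-\varepsilon$ from every nonzero PC of size at most $2^{(\gamma_d-\varepsilon)n}$. For $d=2$, the same holds for a quotient. There are also $d$ OBDDs of size $n^{O(1)}$ whose conjunction has no DNNF of that size.*

*Proof.* Use Thm. B.1 with $R=d$, $m\ge3/\varepsilon$ and accuracy $\varepsilon/3$. Let $\varphi(z)=\mathbf 1[z=0]+\kappa$, $p_i=\varphi(g_i)$ and $F(z)=\prod_i\varphi(z_i)$. For small $\kappa>0$, the normalization of $F$ has mass at least $1-\varepsilon/3$ at $0$. A distribution in $\mathcal J_{d-1}$ has mass at most $1/m$ at any point, so $\delta_{d-1}(F)\ge1-2\varepsilon/3$. For the quotient, divide $\varphi(g_1)$ by $(1/\varphi)(g_2)$.

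Now suppose a DNNF of the stated size accepts $g^{-1}(0)$. After smoothing, it is a PC with this support and size at most $2^{(\gamma_d-\varepsilon/3)n}$. Repeat Steps 1 and 2 with sums read as unions, so that every function is the indicator of a set. Remainders are empty because $e^{-2n}2^n<1$. The terms and $\ell_{\rm out}$ therefore cover exactly $g^{-1}(0)$.

A good term has a hidden colour $i$, and by (G4) $g_i$ is not constant on it. So there are no good terms, and $g^{-1}(0)\subseteq E$. This contradicts (G3) and (4). ∎

**Theorem B.3 (Product without compatibility).** *Fix $d\ge1$. Let $p_1,\dots,p_d$ be circuits of size at most $s$, and put $\Delta=n^{2/3}(\log s)^{1/3}$. A circuit for their product can be built in time and size*
$$\mathrm{poly}(s)\,2^{\gamma_dn+O(\Delta)}.$$
*Each of the following properties holds for the output if it holds for every input: being a PC, being deterministic, being structured.*

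*Proof.* Let $b=\lceil n^{1/3}(\log s)^{2/3}\rceil$. If $b<3$ or $b>n$, a complete ordered decision tree meets the bound. Otherwise, expand each $p_i$ by Lemma A.1 and distribute the product. This gives $(s+1)^{3dn/b}=2^{O(\Delta)}$ terms at most. Each is the product of a $(d,b)$-system with at most $3dn/b$ factors, which we tabulate.

Since $t^d+(1-t)^d\ge2^{1-d}$, Lemma A.2 gives an order whose prefixes all have boundary at most $\gamma_dn+3\sqrt{dbn}$. We can try all orders: there are $2^{O(\Delta)}$ of them, because $s\ge n$. Lemma A.3 then builds the term with $\mathrm{poly}(n)2^{\gamma_dn+O(\Delta)}$ edges, since $b\le\sqrt{bn}=O(\Delta)$. Join the terms by one sum unit.

Nonnegativity is preserved throughout. For deterministic inputs, distinct terms have disjoint supports, so the final sum is deterministic. For structured inputs, all terms have the same factor scopes, and we use one order for all of them. ∎

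For a deterministic PC $q$, inverting the nonzero weights and input values gives a PC for $1/q$ on its support (Vergari et al., 2021). Thm. B.3 and Cor. B.2 thus also give the exponent $1/2$ for quotients with a deterministic denominator.

### B.2 General Functions of Circuits

**Corollary B.4 (Size versus accuracy).** *Let $g$ and $\varepsilon$ be as in Thm. B.1, let $d\ge1$, and let $\gamma_d+\varepsilon\le\beta\le\gamma_{d+1}-\varepsilon$. For large $n$ and every nonzero $F\ge0$, the least distance from $F\circ g$ to a PC of size at most $2^{\beta n}$ is within $\varepsilon$ of $\delta_d(F)$.*

*Proof.* The lower bound is Thm. B.1 for $d+1$, or is trivial if $d\ge R$. For the upper bound, take a nearest $F'\in\mathcal J_d$. Then $F'\circ g$ is a nonnegative combination of boundedly many products of at most $d$ functions $\mathbf 1[g_i=a]$. By (G1) and Thm. B.3, it has a PC of size $2^{\gamma_dn+o(n)}$. By (G3), $d_{\rm TV}(F'\circ g,F\circ g)=\delta_d(F)+o(1)$. ∎

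**Proof of Theorem 3.1.** If $f$ has nonnegative coefficients and degree $d$, applying Thm. B.3 to each monomial gives $\mathrm{ex}(f)\le\gamma_d$. Since $\gamma_1=0$ and $\gamma_d\to1$, it remains to prove the following for each $d\ge1$: *if $\mathrm{ex}(f)<\gamma_{d+1}$, then $f$ is a polynomial of degree at most $d$ with nonnegative coefficients.*

Fix an integer $N\ge2$, and let $m=2$ and $R=kN^2$. Split the coordinates of $z\in\{0,1\}^R$ into $k$ groups of size $N^2$, with Hamming weights $w_1,\dots,w_k$. Define
$$F_N(z)=f\Big(\frac{1+w_1}N,\dots,\frac{1+w_k}N\Big).$$

Suppose $F_N\notin\mathcal J_d$, so that $R\ge d+1$. Take $g$ from Thm. B.1 with $\varepsilon<\min\{\delta_d(F_N),\gamma_{d+1}-\mathrm{ex}(f)\}$. Reading each $g_i$ as $0$ or $1$, the functions $p_j=(1+\sum_{i\in\text{group }j}g_i)/N$ are positive PCs of polynomial size, and $f(p_1,\dots,p_k)=F_N\circ g$. By Thm. B.1, this function has no PC of size $2^{(\gamma_{d+1}-\varepsilon)n}$ for large $n$. That contradicts the choice of $\varepsilon$.

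So $F_N$ is a nonnegative combination of conjunctions of at most $d$ literals. Average this representation over permutations within each group. A conjunction with $a_j$ positive and $a'_j$ negative literals in group $j$ becomes a positive multiple of
$$Q^N_{a,a'}(w)=\prod_{j=1}^k\frac{(w_j)_{a_j}}{N^{a_j}}\cdot\frac{(N^2-w_j)_{a'_j}}{N^{2a'_j}},$$
where $(y)_r$ is the falling factorial. Hence
$$F_N=\sum_{|a|+|a'|\le d}c^N_{a,a'}\,Q^N_{a,a'},\qquad c^N_{a,a'}\ge0.$$

For $t\in(0,\infty)^k$, put $w_j=\lfloor Nt_j\rfloor$ and let $N\to\infty$. The left side tends to $f(t)$, and $Q^N_{a,a'}(w)\to t^a$. Taking $t=(1,\dots,1)$ shows that the coefficients are bounded. Pass to a subsequence on which they all converge. Then $f(t)=\sum c_{a,a'}t^a$ for every $t$, with $c_{a,a'}\ge0$ and $|a|\le d$. ∎

### B.3 Negative Parameters

We use the following standard consequence of the definition of $\omega$ (Bürgisser et al., 1997, Ch. 15). For every $\omega'>\omega$, the trace of a product of three $N\times N$ matrices can be written as
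$$\mathrm{tr}(UVW)=\sum_r\Lambda_r(U)\Lambda'_r(V)\Lambda''_r(W)\tag{5}$$
with $O(N^{\omega'})$ summands. The linear forms are computed by rational linear circuits of total size $O(N^{\omega'})$, obtained by iterating one fixed bilinear algorithm.

**Theorem B.5 (Product with real parameters).** *Fix $d\ge2$ and $\varepsilon>0$. In the setting of Thm. B.3, a circuit with real weights for the product can be built in time and size $\mathrm{poly}(s)\,2^{(\sigma_d+\varepsilon)n+O(\Delta)}$.*

*Proof.* As in Thm. B.3, it suffices to treat one $(d,b)$-system. Give the factors random times, and split them into groups $P_1,P_2,P_3$ according to the three thirds of $[0,1]$. Let $Y_{ij}$ be the set of variables whose factors meet exactly $P_i$ and $P_j$, and let $Z$ be the set of those whose factors meet all three groups. Then
$$\mathbb E|Y_{ij}|=\frac{2^d-2}{3^d}\,n,\qquad\mathbb E|Z|=\Big(1-\frac{3+3(2^d-2)}{3^d}\Big)n.$$
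Each of these counts has variance at most $dbn$. Lemma A.2 applies to the prefixes of each group after a cyclic shift of the times. By Markov's inequality, in some outcome all four counts are within $O(\Delta)$ of their means, and every prefix of every group has boundary at most
$$\big(1-(2^d+1)3^{-d}\big)n+O(\Delta)\le\sigma_dn+O(\Delta).$$
The last inequality uses $\omega\ge2$. We find such an outcome by trying all orders and all pairs of breakpoints.

Lemma A.3 builds, within the claimed bound, the product $G_i$ of group $P_i$ on the scope $\mathrm{int}P_i$, for every assignment to $\partial P_i$. For assignments $z,a,a',a''$ to $Z,Y_{31},Y_{12},Y_{23}$, define
$$\begin{aligned}
U^z_{a,a'}&=\mathbf 1[x_{Y_{31}}=a]\,G_1(z,a,a'),\\
V^z_{a',a''}&=\mathbf 1[x_{Y_{12}}=a']\,G_2(z,a',a''),\\
W^z_{a'',a}&=\mathbf 1[x_{Y_{23}}=a'']\,G_3(z,a'',a).
\end{aligned}$$
The product of all factors equals $\sum_z\mathbf 1[x_Z=z]\,\mathrm{tr}(U^zV^zW^z)$.

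All entries of one matrix have the same scope, and the three scopes together with $Z$ partition $\mathbf X$. Pad the matrices with zeros and evaluate each trace by (5). The linear circuits consist of smooth sums, and the triple products are decomposable. Up to a factor polynomial in $n$, the total size of this step is $2^{|Z|+\omega'\max|Y_{ij}|}$. For $\omega'=\omega+\varepsilon$, this is at most $2^{(\sigma_d+\varepsilon)n+O(\Delta)}$. ∎

## C Information-Theoretic Queries

**Proposition C.1 (Hardness without determinism).** *Suppose that for some $\varepsilon>0$, the Shannon entropy of an omni-compatible PC with rational parameters can be computed to $r$ bits in time $2^{(1-\varepsilon)n}$ times a polynomial in $r$ and the input length. Then the models of any CNF can be counted in time $2^{(1-\varepsilon)n}$ times a polynomial, and SETH fails. The same holds for $\mathrm{KL}(u\,\|\,p)$ with $u$ uniform.*

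*Proof.* Remove tautological clauses, and assume some clause remains. The number $V(x)$ of violated clauses is a sum of products of literals, so $V+t$ is an omni-compatible PC for $t\ge0$. Its mass $Z_t$ is easy to compute. Define
$$\Psi(t)=\sum_x(V+t)\ln(V+t),\qquad\Phi(t)=\sum_x\ln(V+t).$$
The normalized PC has entropy $\ln Z_t-\Psi(t)/Z_t$, and the stated divergence is $\ln(Z_t/2^n)-2^{-n}\Phi(t)$.

Take $t=2^{-n-4}$. A model contributes $2\ln2$ to $(\Psi(2t)-2\Psi(t)+\Psi(0))/t$, and $\ln2$ to $\Phi(2t)-\Phi(t)$. Any other assignment contributes between $0$ and $t$ to each. So either quantity determines the model count by rounding, and polynomially many bits of precision suffice. ∎

**Proof of Theorem 4.1.** For a deterministic PC $p$, Vergari et al. (2021) construct circuits of size $O(|p|)$ for the support indicator $\mathbf 1_p$, for $\log p$, and for $p^\alpha$ with any real $\alpha$. The last two are set to zero off the support. Differentiating the circuit for $p^\alpha$ at $\alpha=1$ by the product rule also gives a linear-size circuit for $p\log p$. Write $\langle a,b\rangle=\sum_xa(x)b(x)$. Then:

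- The cross entropy is $-\langle p,\log q\rangle$.
- The KLD is $\langle p\log p,\mathbf 1_q\rangle-\langle p,\log q\rangle$.
- The Rényi divergence is a scalar function of $\langle p^\alpha,q^{1-\alpha}\rangle$.
- The Itakura–Saito divergence is $\langle p,q^{-1}\rangle-\langle\ln p,\mathbf 1_q\rangle+\langle\mathbf 1_p,\ln q\rangle-\langle\mathbf 1_p,\mathbf 1_q\rangle$.
- The Cauchy–Schwarz divergence and the squared loss are scalar functions of $\langle p,p\rangle$, $\langle p,q\rangle$ and $\langle q,q\rangle$.

Compute each inner product by building the product with Thm. B.3 and summing it in one pass. For the Rényi entropy of order $d$, build $p^d$ with Thm. B.5 at accuracy $\varepsilon/2$ and sum it. In both cases $s=2^{o(n)}$ implies $\Delta=o(n)$, which gives the stated costs. ∎
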